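\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cube}{\{-1,1\}^n}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sur}{sur}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\med}{median}

\title{How Much Can an Algorithm Hide from a One-Run Privacy Audit?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-run auditing is valid: an algorithm that fails the audit is unlikely to be private. Keinan, Shenfeld and Ligett showed that the converse can fail badly, chiefly because data elements interfere with one another. We prove a converse that holds for every algorithm, once the auditor fixes most of its $n$ canaries at random and guesses only the others. If no guesser refutes $\eps$-differential privacy in this audit, then on these canaries the algorithm can be simulated by a pure $(2\eps+\eta)$-differentially private algorithm, for any fixed $\eta>0$, up to changing $O(\sqrt{n\log n})$ elements. The simulation fails with about the probability that the audit succeeds. The factor $2$ is optimal. The square root is optimal up to a logarithmic factor, even for adaptive guessers. With $m$ runs, the number of elements that can be hidden is $\widetilde\Theta(\sqrt{n/m})$, for $m$ up to nearly $n$.
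\end{abstract}

\section{Introduction}

A privacy audit tests a claim of differential privacy (DP)~\cite{dmns} by attacking the algorithm. Classic auditing~\cite{juo} runs the algorithm many times on two neighboring datasets. One-run auditing (ORA), due to Steinke, Nasr and Jagielski~\cite{snj}, randomizes many elements at once, runs the algorithm a single time, and tries to guess the random choices. Too many correct guesses refute the claim.

Keinan, Shenfeld and Ligett~\cite{ksl} asked how well this can work with the best possible guesser. They found three gaps between ORA and the true privacy level. The algorithm may expose only a few elements, it may expose them only rarely, or it may mix them so that none can be guessed without knowing the others. They identify the third gap, \emph{interference}, as the main one. It looks devastating: an algorithm that publishes the XOR of each consecutive pair of bits releases half of the information in its input, and yet no guess is better than a coin flip. They propose an adaptive variant of ORA as a partial remedy, warn that audits may serve as a fig leaf, and ask about the trade-off between the cost of an audit and its effectiveness.

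This leaves a basic question open: \emph{what is guaranteed about an algorithm that no guesser can catch?} It need not be private. We show that it must be close to a private algorithm, and we determine how close. The tool is an option that is already part of the protocol of~\cite{snj}, namely fixing some rows of the dataset. The analysis in~\cite{ksl} absorbs fixed rows into the algorithm. We choose them at random, in a way that does not depend on the algorithm.

We work in the setting of~\cite{ksl}. We audit pure DP, and the guesser knows the algorithm and is computationally unbounded. Our conclusions concern the $2^n$ datasets that can be formed from the auditor's $n$ pairs of canaries, which are the only datasets the audit ever uses.

\subsection{Our Contributions}

In Section~\ref{sec:complete} we prove that ORA is \emph{complete} up to about $\sqrt n$ elements (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). Fix $\eps$, a confidence level, and small $\eta,\tau>0$. The auditor leaves $\Theta(\sqrt{n/\log n})$ random rows free, fixes the others at random, and tests a constant number of guess vectors. For every algorithm $M$ and every $\gamma$, at least one of the following holds.
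\begin{enumerate}
\item Some guesser refutes $\eps$-DP in one run with probability more than $(1-\tau)\gamma$.
\item There is a pure $(2\eps+\eta)$-DP algorithm $M'$, and a coupling of $M$ and $M'$ on uniformly random inputs, in which the outputs are identical with probability at least $1-\gamma$ and the inputs differ in $O(\sqrt{n\log n})$ elements in expectation.
\end{enumerate}
In the second case, for any $[0,1]$-valued loss with sensitivity $1/n$, the expected losses of $M$ and $M'$ differ by at most $\gamma+O(\sqrt{\log n/n})$. So if the audit rarely succeeds, the algorithm gains little more than sampling error over a private algorithm with the same amount of data. In expectation, the law holds without logarithms (Theorem~\ref{thm:surplus}).

In Section~\ref{sec:gaps} we show that both losses are necessary. Some algorithms leak $\Omega(\sqrt{n/\log n})$ elements and evade every choice of fixed rows and every adaptive guesser (Theorem~\ref{thm:sqrt}). Others pass every such audit at level just above $\eps$ and are $\Omega(n)$ elements away from $\eps'$-DP, for any given $\eps'<2\eps$ (Theorem~\ref{thm:two}). The square-root bounds extend to $m$ runs, where they meet at $\widetilde\Theta(\sqrt{n/m})$. Up to logarithms, this is the worst-case trade-off between the number of runs and the size of the leak that guessing can miss.

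\subsection{Related Work}

The closest work is~\cite{ksl}, which expresses the optimal efficacy of ORA through the posterior of each element, for a given choice of free rows. Xiang et al.~\cite{xiang} also identify interference. Later work reduces it through canary design~\cite{dagreou}, and other work sharpens audits using $f$-DP~\cite{mmc} or a Gaussian model of the scores~\cite{gauss}. To our knowledge, none of these works derives closeness to DP from the failure of an audit.

Dixit et al.~\cite{djrt} test a distributional relaxation of DP by reduction to Lipschitz testing. Their tester queries output probabilities on many datasets, whereas an auditor sees one output. Gilbert and McMillan~\cite{gm} prove lower bounds for verifying DP. Bun et al.~\cite{bun} and Blanc et al.~\cite{bpp} convert other notions of stability and privacy into DP at the level of statistical tasks, in general with a polynomial increase in sample size. Kasiviswanathan and Smith~\cite{ks} replace a pair of approximately indistinguishable distributions by a purely indistinguishable pair. We need to do this on all edges of the cube at once, starting from a much weaker hypothesis.

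Several of our tools are adapted from elsewhere. Repairing one direction of the cube at a time comes from monotonicity and Lipschitz testing~\cite{gglrs,jr,bry}, and our contraction step is an argument of Crandall and Tartar~\cite{ct}. Revealing a random subset of the bits is standard in coding theory~\cite{mmu}. Our use of a saddle point follows the minimax proof of the hard-core lemma~\cite{imp}. We also use the Wasserstein continuity of entropy~\cite{pw} and soft covering~\cite{wyner,cuff}. A factor $2$ from normalization is familiar from the exponential mechanism~\cite{mt} and private extension~\cite{bcsz}.

\section{Preliminaries}

The auditor chooses two candidate elements for each of $n$ rows, so that every $s\in\cube$ selects a dataset. We write $M:\cube\to\mathcal O$ for the induced algorithm and assume that $\mathcal O$ is finite. Let $d$ be Hamming distance, and let $s^i$ be $s$ with bit $i$ flipped. The algorithm is $(\eps,\delta)$-DP if $\Pr[M(s)\in A]\le e^\eps\Pr[M(s^i)\in A]+\delta$ for all $s,i,A$, and it is $\eps$-DP if this holds with $\delta=0$. We write $p(x)=e^x/(1+e^x)$ and $h$ for binary entropy. Logarithms are natural.

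In ORA, $S$ is uniform and $O\sim M(S)$. The \emph{joint law} of $M$ is $\mu(s,o)=2^{-n}\Pr[M(s)=o]$. A guess vector $T$ has entries in $\{-1,0,1\}$, where $0$ is an abstention. If it makes $R=r$ guesses and $V=v$ of them are correct, it \emph{rejects $\eps$ at level $\beta$} when $\Pr[\Bin(r,p(\eps))\ge v]\le\beta$.

Suppose that each bit, given the guesser's information and the preceding bits, takes either value with probability at most $p(\eps)$. Then, given $T$, the count $V$ is stochastically dominated by $\Bin(R,p(\eps))$, so rejection has probability at most $\beta$. This is the case for $\eps$-DP algorithms~\cite{snj}.

\begin{definition}[ORA at Rate $t$]
Each row joins the set $F$ of \emph{free} rows independently with probability $t$. The other rows are fixed to uniformly random values. The guesser sees the \emph{view} $(O,F,S_{F^c})$ and outputs a guess vector supported on $F$. In the audit with \emph{lists of length $L$}, it outputs $L$ such vectors, and the audit rejects if one of them rejects at level $\beta/L$.
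\end{definition}

Given the fixed rows this is ordinary ORA, so it is valid. The version with lists is valid by a union bound. An \emph{adaptive} guesser~\cite{ksl} goes through the free rows in an order of its choice, and learns each bit after guessing or abstaining on it. An adaptive guesser with no fixed rows can simulate ORA at any rate, by first abstaining outside $F$.

\section{Problem Setting}\label{sec:setting}

We measure a leak by the number of elements that must be changed to remove it. Let $\alpha,\nu$ be nonnegative functions on $\cube\times\mathcal O$ with the same $\mathcal O$-marginal. Let $W(\alpha,\nu)$ be the least cost of transporting $\alpha$ to $\nu$, where moving a unit of mass from $(s,o)$ to $(s',o)$ costs $d(s,s')$ and the output cannot be changed. This is a metric. Call $\nu$ \emph{$\eps$-smooth} if
\[
\nu(s,o)\le e^\eps\,\nu(s^i,o)\qquad\text{for all } s,i,o.
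\]
The joint laws of $\eps$-DP algorithms are exactly the $\eps$-smooth laws whose input is uniform. Under any $\eps$-smooth law, a bit takes either value with probability at most $p(\eps)$, given the output and any set of other bits.

\begin{definition}[Exposure and Distance to Privacy]
For an algorithm $M$ with joint law $\mu$, let
\[
\ex_\eps(M)=\min_{\nu\ \eps\text{-smooth}}W(\mu,\nu),\qquad
\dist_\eps(M)=\min_{\nu\text{ the joint law of an }\eps\text{-DP algorithm}}W(\mu,\nu).
\]
A \emph{$\gamma$-censoring} of $M$ runs $M$ and may replace the output by a new symbol $\bot$. The decision may be random and may depend on the input and output, but its total probability under uniform input is at most $\gamma$. We write $\ex_{\eps,\gamma}(M)$ and $\dist_{\eps,\gamma}(M)$ for the infima over $\gamma$-censorings.
\end{definition}

Thus $\dist_\eps(M)\le w$ means that some $\eps$-DP algorithm $M'$ can be coupled with $M$ so that $M(S)=M'(S')$, both inputs are uniform, and $\E\, d(S,S')\le w$. The privacy of $M'$ holds for all neighboring inputs and all outputs. Resampling every bit shows that $\ex_\eps\le\dist_\eps\le n/2$.

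The examples of~\cite{ksl} illustrate the definition. Name and Shame, which outputs one element, and XOR, which outputs one parity, have $\dist_0\le1/2$, since resampling one bit removes the leak. All or Nothing, which outputs its input with probability $\gamma$, has $\dist_{0,\gamma}=0$. In contrast, XOR-in-Pairs has $\ex_\eps\ge(1-p(\eps))n/2$, because under a smooth law each published parity is wrong with probability at least $1-p(\eps)$. So without fixed rows, ORA can miss a leak of linear size.

Exposure can be computed for each output separately, which makes it the easier quantity to work with. It controls the distance to privacy.

\begin{theorem}[Exposure and Distance to Privacy]\label{thm:normalize}
For all $M$, $\eps\ge0$, $\eta>0$ and $\gamma\in[0,1]$,
\[
\dist_{2(\eps+\eta),\gamma}(M)\le(2+\eps/\eta)\,\ex_{\eps,\gamma}(M).
\]
\end{theorem}

The proof is in Appendix~\ref{app:setting}.

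\section{Completeness of ORA}\label{sec:complete}

In this section we show that large exposure can always be turned into correct guesses. The proofs are in Appendix~\ref{app:complete}.

\subsection{Expected Surplus}

The \emph{surplus} $V-p(\eps)R$ counts the correct guesses beyond what $\eps$-DP allows. Let $\sur_{\eps,t}(M)$ be its largest expectation over guessers at rate $t$. It is zero if $M$ is $\eps$-DP.

\begin{theorem}[Square-Root Law]\label{thm:surplus}
For all $M$, $\eps\ge0$ and $t\in(0,1]$,
\[
\ex_\eps(M)\le\frac{tn}{2}+\frac{\sur_{\eps,t}(M)}{t}.
\]
In particular, at rate $t=\ex_\eps(M)/n$ some guesser has expected surplus at least $\ex_\eps(M)^2/(2n)$.
\end{theorem}

The two terms are the costs of two repairs. First we resample each bit with probability $t$, which changes $tn/2$ elements. This destroys whatever the free rows were hiding by interference. Each remaining violation of smoothness is then visible to the guesser when its row is free, which happens with probability $t$. Second, we remove these violations one direction at a time, in a way that never increases the violations in other directions.

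\subsection{A Single Run}

A large expected surplus may come from rare runs, so Theorem~\ref{thm:surplus} does not say that one run succeeds. For that we need more. Given $\eps\ge0$, $\eta>0$ and $\beta,\tau\in(0,1)$, put
\begin{equation}\label{eq:params}
\kappa=p(\eps+\eta)-p(\eps),\quad
L=\Big\lceil\frac{24}{\kappa\tau}\Big\rceil,\quad
k=\frac{8}{\kappa^2}\ln\frac L\beta,\quad
j=\Big\lceil\frac{2}{\tau^2}\ln\frac{4n}{\kappa}\Big\rceil,\quad
t=\sqrt{\frac{k}{jn}}.
\end{equation}
None of these depends on the algorithm, and $L$ and $k$ do not depend on $n$.

\begin{theorem}[Completeness in One Run]\label{thm:main}
Let $\gamma\in[0,1]$, and suppose that $\ex_{\eps+\eta,\gamma}(M)>5\sqrt{jkn}$. Then $t\le1$, and for some guesser, ORA at rate $t$ with lists of length $L$ rejects $\eps$ at level $\beta$ with probability more than $(1-\tau)\gamma$.
\end{theorem}

All or Nothing shows that the probability cannot in general be much more than $\gamma+\beta$. If a single guess vector is required, a random member of the list rejects with probability more than $(1-\tau)\gamma/L$, which is still a constant fraction of $\gamma$.

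The proof lets a censor play against the guesser. At a saddle point, the guesser fails with probability at least $\tau$ on every uncensored pair $(s,o)$. It is therefore very unlikely to succeed on almost all of $j$ independent free sets. But if many rows could be guessed even with the union of these sets free, it would do just that with constant probability. This bounds the expected surplus at the rate of the union, and the square-root law applies.

Applying Theorem~\ref{thm:normalize} with $\eps+\eta$ in place of $\eps$ gives our main conclusion.

\begin{corollary}[Passing ORA Implies Closeness to DP]\label{cor:main}
Suppose that $t\le1$ and that every guesser makes the audit of Theorem~\ref{thm:main} reject $\eps$ with probability at most $(1-\tau)\gamma$. Then
\[
\dist_{2\eps+4\eta,\gamma}(M)\le5\,(3+\eps/\eta)\sqrt{jkn}=O_{\eps,\eta,\tau}\Big(\sqrt{n\log n\,\log(2/\beta)}\Big).
\]
\end{corollary}

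Each gap of~\cite{ksl} has a price in this bound. Rare outputs cost the censoring probability $\gamma$. The need for many guesses costs $k$ elements. Interference raises $k$ to about $\sqrt{kn}$.

\subsection{Several Runs and Adaptive Guessers}

Running $M$ independently $m$ times and pooling the guesses is a single audit of an algorithm with $mn$ rows and the same privacy level.

\begin{corollary}[Completeness in $m$ Runs]\label{cor:runs}
Take the parameters~\eqref{eq:params} with $mn$ in place of $n$. If $\ex_{\eps+\eta,\gamma}(M)>5\sqrt{jkn/m}$, then for some guesser the pooled audit of $m$ runs rejects $\eps$ with probability more than $(1-\tau)\gamma$.
\end{corollary}

Exposure also bounds from above what guessing can achieve.

\begin{proposition}[Exposure Bounds Adaptive Surplus]\label{prop:adaptive}
For all $M$, $\eps\ge0$ and $\eta>0$, every adaptive guesser with no fixed rows satisfies
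\[
\E[V-p(\eps+\eta)R]\le\frac n\eta\, h\Big(\frac{\ex_\eps(M)}{n}\Big).
\]
\end{proposition}

Together with Theorem~\ref{thm:surplus}, this limits the value of adaptivity. An adaptive surplus of $A\ge1/\eta$ at level $\eps+\eta$ implies a non-adaptive surplus of $\Omega(\eta^2A^2/(n\log^2n))$ at level $\eps$, at some rate. For fixed $\eta$, a linear adaptive surplus implies a linear non-adaptive one.

\section{The Remaining Gaps}\label{sec:gaps}

Corollary~\ref{cor:main} loses about $\sqrt n$ elements and a factor $2$. For each loss we give an algorithm that forces it. The proofs are in Appendix~\ref{app:gaps}.

\paragraph{(1) The square root.}
The next algorithm leaks $w$ bits, each masked by parities of about $n/w$ other bits. An auditor with few free rows misses the leaked bits, and an auditor with many free rows cannot remove the masks. Decoys prevent an adaptive guesser from saving the leaked bits for last.

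\begin{definition}[Masked Targets]
The parameters are $w$, $N$ and an odd number $\ell$, with $w\le n/(2\ell)$. Let $b=\lfloor(n-w)/(w\ell)\rfloor$. A \emph{layout} consists of $w$ \emph{target} rows and, for each target, $\ell$ \emph{blocks} of $b$ rows, with no row used twice. The algorithm draws $N$ independent uniform layouts and a uniform secret index $a\in[N]$. For each target $u$ of layout $a$ and each block $B$ of $u$, it independently sets
\[
\sigma_B=s_u\prod_{i\in B}s_i\ \text{ with probability }p(\eps_0),\ \text{ and to the opposite sign otherwise.}
\]
The blocks of the other layouts receive independent uniform signs. The output consists of all the layouts and signs.
\end{definition}

Call the transcript of an adaptive audit \emph{$\eps_0$-unpredictable} if every free bit, given all that was seen before it is revealed, takes either value with probability at most $p(\eps_0)$.

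\begin{theorem}[The Square Root Is Necessary]\label{thm:sqrt}
For all $0<\eps_0\le\eps$ and $\gamma\in[0,1)$ there are constants $\ell,c,C>0$ such that Masked Targets has the following properties.
\begin{enumerate}
\item If $N=1$ and $C\le w\le cn$, then $\ex_{\eps,\gamma}\ge cw$, and $\sur_{\eps_0,t}\le Cw^2/n$ for every $t$.
\item If $N=n^3$ and $C\ln n\le w\le cn$, then $\ex_{\eps,\gamma}\ge cw$. For every choice of fixed rows and their values, and every adaptive guesser, the transcript of $m$ runs is within total variation distance $Cmw^2\ln n/n$ of an $\eps_0$-unpredictable transcript.
\end{enumerate}
\end{theorem}

Part 1 shows that Theorem~\ref{thm:surplus} is tight up to a constant factor. In Part 2, $\eps_0$ may be an arbitrarily small constant and $\eps$ an arbitrarily large one. Take $w$ to be a small multiple of $\sqrt{n/(m\ln n)}$, which is allowed for $m=o(n/\log^3n)$. Then any test that is valid for unpredictable transcripts rejects $\eps_0$ with probability at most $\beta+0.01$. Such tests include ORA, ORA with lists, and martingale tests on adaptive guesses. So Theorem~\ref{thm:main} and Corollary~\ref{cor:runs} are tight up to a factor $O(\log n)$.

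\paragraph{(2) The factor two.}
A smooth law need not have a uniform input. The next theorem shows that an exponentially small deviation from uniformity can double the privacy level needed to simulate it. The algorithm outputs a codeword close to its input, together with a sparse set of positions in which the two probably disagree.

\begin{theorem}[The Factor Two Is Necessary]\label{thm:two}
Let $0\le\eps'<2\eps$ and $\gamma\in[0,1)$. There are algorithms $M_n$ with $\dist_{\eps',\gamma}(M_n)=\Omega(n)$ such that, for every $\eta>0$, $\ex_{\eps+\eta}(M_n)\to0$, and ORA with any fixed rows and any lists rejects $\eps+\eta$ with probability at most $\beta+o(1)$.
\end{theorem}

\section{Conclusions}

Interference can hide a linear leak from ORA when every row is free, but only about $\sqrt n$ elements when rows are fixed at random. Beyond that scale, an algorithm that resists every guesser can be simulated with pure DP at about twice the audited level. Adaptive guessing does not improve the worst case by more than a logarithmic factor.

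These results concern the best guesser. The failure of one particular attack certifies nothing, and finding efficient guessers with similar guarantees for natural algorithms is an important next step. It also remains to close the logarithmic gap between Theorems~\ref{thm:main} and~\ref{thm:sqrt}, and to decide whether lists are needed for success probability close to $\gamma$.

\appendix

\section{Problem Setting}\label{app:setting}

\begin{proof}[Proof of Theorem~\ref{thm:normalize}]
A censoring is itself an algorithm, so it suffices to treat $\gamma=0$. Let $\nu$ be $\eps$-smooth with $W(\mu,\nu)=x:=\ex_\eps(M)$, let $(Y,O)\sim\nu$, and put $\lambda=\eps+\eta$. Consider the laws $\rho$ of $(S',O)$ with $S'$ uniform and with the same output marginal as $\mu$. By compactness, one of them maximizes
\[
\Phi(\rho)=H_\rho(S'\mid O)-\lambda W(\nu,\rho).
\]

\emph{The maximizer is $2\lambda$-smooth.} Suppose that $\rho(s,o)>e^{2\lambda}\rho(s^i,o)$. Since $s$ and $s^i$ have equal total mass, some $o'$ has $\rho(s^i,o')>\rho(s,o')$. Move mass $\xi$ from $(s,o)$ to $(s^i,o)$, and mass $\xi$ from $(s^i,o')$ to $(s,o')$. Both marginals are unchanged, and $W(\nu,\rho)$ grows by at most $2\xi$. The right derivative of the conditional entropy at $\xi=0$ is
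\[
\ln\frac{\rho(s,o)}{\rho(s^i,o)}+\ln\frac{\rho(s^i,o')}{\rho(s,o')}\in(2\lambda,\infty].
\]
So $\Phi$ increases for small $\xi$, a contradiction. Hence $\rho$ is the joint law of a $2\lambda$-DP algorithm.

\emph{The maximizer is close to $\nu$.} The input marginal of $\mu$ is uniform, so $Y$ can be coupled with a uniform $S''$ with $\E\, d(Y,S'')\le x$. Draw $S''$ from $Y$ by this coupling, conditionally independently of $O$. By data processing,
\[
H(S''\mid O)=n\ln2-I(S'';O)\ge H(Y)-I(Y;O)=H(Y\mid O).
\]
The law of $(S'',O)$ is feasible, so $\Phi(\rho)\ge H(Y\mid O)-\lambda x$. On the other hand, $\ln\nu(\cdot\mid o)$ is $\eps$-Lipschitz for each $o$ of positive mass. Gibbs' inequality then gives
\[
H_\rho(S'\mid O)\le-\E_\rho\ln\nu(S'\mid O)\le H(Y\mid O)+\eps W(\nu,\rho).
\]
Therefore $\eta W(\nu,\rho)\le\lambda x$, and $W(\mu,\rho)\le x+\lambda x/\eta=(2+\eps/\eta)x$.
\end{proof}

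\section{Completeness of ORA}\label{app:complete}

\subsection{Expected Surplus}

We work with a nonnegative function $\alpha$ on $\cube\times\mathcal O$ of total mass $|\alpha|\le1$. The definitions of $\ex_\eps(\alpha)$ and $\sur_{\eps,t}(\alpha)$ are as before, with $\alpha$ in place of $\mu$ and expectations taken as $\alpha$-weighted sums. Write $p=p(\eps)$ and
\[
\viol_i(\alpha)=\sum_{s,o}\big(\alpha(s,o)-e^\eps\alpha(s^i,o)\big)_+ .
\]

\begin{lemma}[Edge Repair]\label{lem:repair}
$\ex_\eps(\alpha)\le(1-p)\sum_{i=1}^n\viol_i(\alpha)$.
\end{lemma}

\begin{proof}
Define $\Gamma:[0,\infty)^2\to[0,\infty)^2$ by
\[
\Gamma(a,b)=\big(\med\{(1-p)(a+b),\,a,\,p(a+b)\},\ \med\{(1-p)(a+b),\,b,\,p(a+b)\}\big).
\]
This map preserves the sum of the entries, is positively homogeneous, and is monotone in the coordinatewise order. Let $u\vee v$ denote the coordinatewise maximum. The vector $\Gamma(u\vee v)-\Gamma(v)$ is nonnegative, dominates $\Gamma(u)-\Gamma(v)$, and has sum $\|(u-v)_+\|_1$. Replacing $v$ by $e^\eps v$ gives
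\begin{equation}\label{eq:contract}
\|(\Gamma(u)-e^\eps\Gamma(v))_+\|_1\le\|(u-e^\eps v)_+\|_1 .
\end{equation}

Let $\Gamma_i$ apply $\Gamma$ to every edge in direction $i$, for every output. Then $\viol_i(\Gamma_i\alpha)=0$. On an edge with $a>e^\eps b$, the mass moved is $a-p(a+b)=(1-p)(a-e^\eps b)$, and an edge with no violation is unchanged. So $W(\alpha,\Gamma_i\alpha)\le(1-p)\viol_i(\alpha)$.

For $i'\ne i$, apply~\eqref{eq:contract} with $u$ the values on an edge in direction $i$, and $v$ the values on its translate in direction $i'$. Summing over edges and outputs gives $\viol_{i'}(\Gamma_i\alpha)\le\viol_{i'}(\alpha)$. Hence $\Gamma_n\cdots\Gamma_1\alpha$ is $\eps$-smooth, and step $i$ costs at most $(1-p)\viol_i(\alpha)$.
\end{proof}

\begin{lemma}[Square-Root Law for Sub-Probability Measures]\label{lem:sqrt}
For $t\in(0,1]$, $\ \ex_\eps(\alpha)\le tn/2+\sur_{\eps,t}(\alpha)/t$.
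\end{lemma}

\begin{proof}
Let $\alpha_F$ be $\alpha$ averaged over the bits in $F$. Fix a view and a row $i\in F$, and let $a,b$ be the $\alpha$-masses of the two values of $S_i$ that are consistent with the view. The best of the three possible actions on row $i$ contributes
\[
\max\{0,\ a-p(a+b),\ b-p(a+b)\}=(1-p)\big[(a-e^\eps b)_++(b-e^\eps a)_+\big]
\]
to the surplus. For a given $F$, the sum of this quantity over views is $(1-p)\viol_i(\alpha_{F\setminus\{i\}})$. The event $i\in F$ is independent of $F\setminus\{i\}$, so
\[
\sur_{\eps,t}(\alpha)=t\,(1-p)\sum_i\E_F\viol_i(\alpha_{F\setminus\{i\}}).
\]
Let $\bar\alpha=\E_F\,\alpha_F$. It is obtained by resampling each bit with probability $t$, so $W(\alpha,\bar\alpha)\le tn/2$. The function $\viol_i$ is convex, and $\viol_i(\alpha_F)=0$ when $i\in F$. Thus $\viol_i(\bar\alpha)\le\E_F\viol_i(\alpha_{F\setminus\{i\}})$. By Lemma~\ref{lem:repair}, $\ex_\eps(\bar\alpha)\le\sur_{\eps,t}(\alpha)/t$, and the triangle inequality finishes the proof.
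\end{proof}

Theorem~\ref{thm:surplus} is the case $\alpha=\mu$.

\subsection{A Single Run}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Exposure is at most $n/2$, so the hypothesis gives $jk\le n$, and hence $jt\le1$. Write $p=p(\eps)$. Say that a guess vector \emph{wins} if it rejects $\eps$ at level $\beta/L$, and that a list wins if one of its members does. Suppose that every guesser wins with probability at most $(1-\tau)\gamma$. We construct a $\gamma$-censoring whose exposure at level $\eps+\eta$ is at most $5\sqrt{jkn}$.

\emph{Step 1: the censor.} A randomized guesser $g$ assigns to each view a distribution over lists. Let $\omega_g(s,o)$ be its probability of winning given $(S,O)=(s,o)$. Consider the payoff
\[
\sum_{s,o}\alpha(s,o)\big(\omega_g(s,o)-(1-\tau)\big),
\]
which $g$ maximizes and $\alpha$ minimizes subject to $0\le\alpha\le\mu$. It is affine in each player's strategy, and both strategy sets are polytopes. So there is a saddle point $(\alpha,g)$. Since $\alpha$ is a best response,
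\begin{equation}\label{eq:saddle}
\omega_g\le1-\tau\ \text{ wherever }\alpha>0,\qquad \omega_g\ge1-\tau\ \text{ wherever }\alpha<\mu .
\end{equation}
By the second property and Markov's inequality, $|\mu-\alpha|\le\gamma$. Thus keeping the output with probability $\alpha(s,o)/\mu(s,o)$ defines a $\gamma$-censoring. If $\alpha=0$, its exposure is zero. Otherwise, in Steps 2 and 3 we let $(S,O)\sim\alpha/|\alpha|$.

\emph{Step 2: the list covers every guess vector.} For every view of positive probability and every guess vector $T$ supported on its free rows,
\begin{equation}\label{eq:cover}
\Pr[T\text{ wins and }g\text{ loses}\mid\text{view}]\le1/L .
\end{equation}
Indeed, $g$ is a best response, so each list that it uses maximizes the conditional probability of winning. Some member of such a list is the only winner with probability at most $1/L$. If~\eqref{eq:cover} failed for this list, replacing that member by $T$ would improve it.

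\emph{Step 3: few rows can be guessed at a higher rate.} Draw independent free sets $F_1,\dots,F_j$ at rate $t$. Run $g$ on each of the $j$ views, with the same $(S,O)$ and independent coins. Let $\Lambda$ be the fraction of these trials that $g$ loses. By~\eqref{eq:saddle} and Hoeffding's inequality, applied given $(S,O)$,
\begin{equation}\label{eq:upper}
\Pr[\Lambda\le\tau/2]\le e^{-j\tau^2/2}\le\frac{\kappa}{4n}.
\end{equation}

The union $F=\bigcup_lF_l$ is a free set of rate $t'=1-(1-t)^j\in[jt/2,\,jt]$. Given the view $(O,F,S_{F^c})$, let $I$ be the set of rows in $F$ for which one value has posterior probability greater than $p+\kappa=p(\eps+\eta)$. Let $T$ guess these values on $I$, and let $T^l$ be its restriction to $I\cap F_l$. Let $\mathcal R$ be the event $|I|\ge2jk$. Let $\mathcal G\subseteq\mathcal R$ be the event that, in addition, $T$ is correct on at least a $p+\kappa/2$ fraction of $I$. Given a view in $\mathcal R$, this fraction lies in $[0,1]$ and has mean at least $p+\kappa$. Therefore
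\begin{equation}\label{eq:good}
\Pr[\mathcal G]\ge\tfrac\kappa2\Pr[\mathcal R].
\end{equation}

Fix $l$, and condition on a value of $(S,O,F)$ in $\mathcal G$. Each row of $I$ belongs to $F_l$ independently with probability $t/t'\ge1/j$. By a Chernoff bound, $r=|I\cap F_l|$ is less than $k$ with probability at most $e^{-k/4}\le\beta/L$. Given $r\ge k$, the set $I\cap F_l$ is a uniform $r$-subset of $I$. By Hoeffding's inequality for sampling without replacement, the accuracy of $T^l$ is below $p+\kappa/4$ with probability at most $e^{-r\kappa^2/8}\le\beta/L$. If neither event occurs, then $T^l$ wins, because
\[
\Pr[\Bin(r,p)\ge r(p+\kappa/4)]\le e^{-r\kappa^2/8}\le\beta/L .
\]
Hence $\Pr[\mathcal G,\ T^l\text{ loses}]\le2\Pr[\mathcal R]/L$.

Now condition instead on the view $(O,F_l,S_{F_l^c})$ and on the other $j-1$ free sets. Since $F\supseteq F_l$, this determines $T^l$ and whether $\mathcal R$ holds. The other free sets are independent of $(S,O,F_l)$, so they do not change the posterior of $S$. By~\eqref{eq:cover},
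\[
\Pr[\mathcal R,\ T^l\text{ wins},\ g\text{ loses trial }l]\le\Pr[\mathcal R]/L.
\]
Adding the two bounds and averaging over $l$ gives $\E[\Lambda\mathbf 1_{\mathcal G}]\le3\Pr[\mathcal R]/L$. By Markov's inequality,
\[
\Pr[\mathcal G,\ \Lambda>\tau/2]\le\frac{6}{\tau L}\Pr[\mathcal R]\le\frac\kappa4\Pr[\mathcal R].
\]
With~\eqref{eq:good}, this gives $\Pr[\Lambda\le\tau/2]\ge\frac\kappa4\Pr[\mathcal R]$. Comparing with~\eqref{eq:upper}, we conclude that $\Pr[\mathcal R]\le1/n$.

\emph{Step 4: repair.} At level $\eps+\eta$ and rate $t'$, only the rows of $I$ contribute positive expected surplus, and each contributes at most $1/2$. So
\[
\sur_{\eps+\eta,t'}(\alpha)\le\tfrac12\big(2jk+n\Pr[\mathcal R]\big)\le2jk .
\]
By Lemma~\ref{lem:sqrt},
\[
\ex_{\eps+\eta}(\alpha)\le\frac{jtn}{2}+\frac{4k}{t}=\frac92\sqrt{jkn}.
\]
It remains to repair the output $\bot$, whose mass function $\zeta(s)=\sum_o(\mu-\alpha)(s,o)$ satisfies $0\le\zeta\le2^{-n}$. We transport it to the constant function of the same total mass. By Kantorovich duality, the cost is $\sum_s\zeta(s)\phi(s)$ for some $1$-Lipschitz $\phi$ with mean zero under the uniform law. This is at most the uniform mean of $|\phi|$, which is at most $\sqrt n/2$ by the Efron--Stein inequality. Since $jk\ge1$, the censoring has exposure at most $5\sqrt{jkn}$, contradicting the hypothesis.
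\end{proof}

\subsection{Several Runs and Adaptive Guessers}

\begin{proof}[Proof of Corollary~\ref{cor:runs}]
Let $M^m$ run $M$ independently on $m$ disjoint sets of $n$ rows. Take a $\gamma$-censoring of $M^m$ and a transport of its joint law to an $(\eps+\eta)$-smooth law. Project onto the input and output of one run, mapping $\bot$ to $\bot$. The censoring projects to a $\gamma$-censoring of $M$. The smooth law projects to a smooth law, since sums of smooth functions are smooth. The costs of the $m$ projected transports add up to the original cost. Hence $\ex_{\eps+\eta,\gamma}(M^m)\ge m\ex_{\eps+\eta,\gamma}(M)>5\sqrt{jkmn}$, and Theorem~\ref{thm:main} applies to $M^m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adaptive}]
Let $(S,Y,O)$ be an optimal coupling of $\mu$ with an $\eps$-smooth law $\nu$, and let $u=\ex_\eps(M)/n$. Let $P(s\mid y)$ be the channel that flips each bit with probability $u$, and let $\nu'$ be the result of applying it to the input of $\nu$. This is a mixture of translates of $\nu$, so it is $\eps$-smooth. By data processing,
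\[
\mathrm{KL}(\mu\|\nu')\le\E\ln\frac{\Pr[S\mid Y,O]}{P(S\mid Y)}\le-\E\ln P(S\mid Y)=nh(u).
\]
Under $\nu'$, each adaptive guess is correct with conditional probability at most $p=p(\eps)$. Also
\[
\ln(1-p+pe^\eta)=\int_0^\eta p(\eps+x)\,dx\le\eta\, p(\eps+\eta).
\]
So $\exp(\eta(V-p(\eps+\eta)R))$, computed over the rows revealed so far, is a supermartingale under $\nu'$, and its final mean is at most $1$. The Donsker--Varadhan inequality gives $\eta\,\E_\mu[V-p(\eps+\eta)R]\le nh(u)$.
\end{proof}

\section{The Remaining Gaps}\label{app:gaps}

\subsection{The Square Root}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Write $p=p(\eps)$. Choose an odd $\ell$ such that the majority of $\ell$ independent signs, each correct with probability $p(\eps_0)$, is wrong with probability at most $(1-\gamma)(1-p)/2$. Note that $b\ge n/(4w\ell)$.

\emph{Exposure.} In any layout, the \emph{vote} for a target $u$ is the majority of $\sigma_B\prod_{i\in B}s_i$ over the blocks $B$ of $u$. Let $\phi_e(s,o)$ be the number of targets $u$ of layout $e$ whose vote equals $s_u$. Put
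\[
\psi(s,o)=\max\{0,\ \phi_1(s,o)-pw,\ \dots,\ \phi_N(s,o)-pw\},\qquad\psi(s,\bot)=0.
\]
Each row affects at most one target of each layout, so $\psi$ is $1$-Lipschitz in $s$.

Under an $\eps$-smooth law, condition on an output other than $\bot$ and on the non-target rows of layout $e$. This fixes the votes, so $\phi_e$ is stochastically dominated by $\Bin(w,p)$. Hoeffding's lemma and the standard bound on a maximum give $\E\psi\le\sqrt{w\ln(N+1)/2}$. Under any $\gamma$-censoring of the algorithm,
\[
\E\psi\ge(1-\gamma)(1-p)w-\E_\mu[w-\phi_a]\ge(1-\gamma)(1-p)w/2 .
\]
The difference of these two bounds is a lower bound on $\ex_{\eps,\gamma}$. In both parts it is at least $cw$, for suitable $c$ and $C$.

\emph{The posterior.} Given the output and the secret index $a$, the posterior of the free bits is proportional to
\[
\prod_{u}\ \prod_{B\text{ a block of }u}\exp\Big(\frac{\eps_0}{2}\,\sigma_B\,s_u\prod_{i\in B}s_i\Big),
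\]
where $u$ ranges over the targets of layout $a$. Count the fixed rows as revealed, and condition on any set of revealed rows. Two facts follow.
\begin{enumerate}
\item[(i)] An unrevealed non-target bit takes either value with probability at most $p(\eps_0)$, since it appears in at most one factor.
\item[(ii)] An unrevealed target is uniform if each of its blocks has an unrevealed row, since summing over that row makes the block's factor constant.
\end{enumerate}

\emph{Part 1.} Here $a$ is known. By (i) and (ii), positive expected surplus at level $\eps_0$ can come only from free targets that have a completely fixed block. So
\[
\sur_{\eps_0,t}\le w\ell\, t(1-t)^b\le w\ell/b\le4\ell^2w^2/n.
\]

\emph{Part 2.} Consider first one run, and fix the auditor's coins. We may assume that the guesser goes through all free rows. Call the run \emph{unlucky} if a free target of layout $a$ is revealed when some block of that layout has no unrevealed row. Let $z=\lceil2(n/b)\ln n\rceil$. We claim that
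\begin{equation}\label{eq:unlucky}
\Pr[\text{unlucky}]\le\frac{wz+3}{n}=O\Big(\frac{\ell w^2\ln n}{n}\Big).
\end{equation}

The free rows are chosen before the layouts. If there are fewer than $z$ of them, they include a target of layout $a$ with probability at most $wz/n$, and the claim holds.

Otherwise, call a layout \emph{safe} for a set $H$ of $z$ rows if $H$ contains none of its targets and meets all of its blocks. For a fixed $H$, a random layout is unsafe with probability at most $wz/n+w\ell e^{-zb/n}\le(wz+1)/n$. Apply Hoeffding's inequality to the $N=n^3$ layouts and take a union bound over $H$. Except with probability $2^ne^{-2n}\le1/n$, for every $H$ at most a $(wz+2)/n$ fraction of the layouts is unsafe.

Now let $H$ be the last $z$ rows that the guesser reveals. If layout $a$ is safe for $H$, the run is not unlucky. Stop the transcript when exactly $z$ rows remain. The stopped transcript determines $H$. Compare the real experiment with a null experiment in which the signs of layout $a$ are also uniform. In the null experiment $a$ is independent of the transcript, so layout $a$ is safe for $H$ with probability at least $1-(wz+3)/n$.

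Consider any index $a$ and stopped transcript for which layout $a$ is safe for $H$. Since $H$ meets every block, averaging the real likelihood of that layout's signs over the bits in $H$ gives $2^{-w\ell}$. This pair therefore has the same probability in both experiments. Summing over such pairs proves~\eqref{eq:unlucky}.

For $m$ runs, even if they are interleaved or chosen adaptively, \eqref{eq:unlucky} holds for each run, because the auditor could simulate the other runs with its own coins. Generate the transcript one step at a time, given the secret indices. Modify it by using fair coins for all free bits from the first unlucky step onward. By (i) and (ii), the modified transcript is $\eps_0$-unpredictable given the secret indices, and hence also without them. It differs from the real transcript with probability at most $m(wz+3)/n$.
\end{proof}

\subsection{The Factor Two}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
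We identify the cube with $\{0,1\}^n$, and write $p=p(\eps)$ and $q=1-p$.

\emph{Constants.} For $c\in(0,1/2)$, let $Z_1\sim\Ber(c)$ and $X_1=Z_1\oplus\Ber(q)$. Then $X_1\sim\Ber(r)$ with $r=cp+(1-c)q$. Obtain $X_1^\lambda$ from $X_1$ by resetting it to $0$ with probability $\lambda$ when $Z_1=X_1=1$. Let $f(\lambda)=H(Z_1\mid X_1^\lambda)$. Then $f(0)=h(c)+h(q)-h(r)$, and
\[
f'(0)=cp\,\ln\frac{\Pr[Z_1=1\mid X_1=1]}{\Pr[Z_1=1\mid X_1=0]}=cp\Big(\eps+\ln\frac{1-r}{r}\Big).
\]
The expression in parentheses tends to $2\eps>\eps'$ as $c\to0$. So we can fix $c,\lambda,\theta>0$ with
\begin{equation}\label{eq:gain}
f(\lambda)-f(0)\ge\eps'cp\lambda+2\theta .
\end{equation}

\emph{A smooth law with almost uniform input.} Take codewords $v_1,\dots,v_N\in\{0,1\}^n$, where $N=\lceil e^{n(\ln2-h(r)+\theta)}\rceil$. Let $A$ be uniform in $[N]$, $Z\sim\Ber(c)^n$ and $E\sim\Ber(q)^n$, all independent. Let $\nu$ be the law of
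\[
S=v_A\oplus Z\oplus E,\qquad O=(A,Z).
\]
This law is $\eps$-smooth. Let $Q$ be its input marginal.

The codewords can be chosen so that $Q$ is within total variation distance $e^{-\Omega(n)}$ of uniform. This is the soft covering lemma~\cite{wyner,cuff}, whose proof we recall. For independent uniform codewords, $2^nQ(s)$ is an average of $N$ independent terms of mean $1$. Terms above $e^{n(\ln2-h(r)+\theta/2)}$ contribute $e^{-\Omega(n)}$ to the mean, by Hoeffding's inequality for $\Ber(r)^n$. The contribution of the other terms has variance at most $e^{-\theta n/2}$. Hence $\E|2^nQ(s)-1|=e^{-\Omega(n)}$. We fix codewords for which the average over $s$ obeys this bound.

\emph{The algorithm.} Let $\xi=n^{-1/3}$ and $B=\{s:|\ln(2^nQ(s))|>\xi\}$. The set $B$ has uniform measure $e^{-\Omega(n)}$. On input $s$, the algorithm $M_n$ outputs a sample from $\nu(\cdot\mid s)$ with probability
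\[
\varphi(s)=\big(1+\exp(n^{1/3}-\xi\, d(s,B))\big)^{-1},
\]
and otherwise outputs a dummy symbol. If $B$ is empty, we take $\varphi=1$. The points within distance $2n^{2/3}$ of $B$ have measure $o(1)$, and $\varphi=1-o(1)$ elsewhere. So the joint law of $M_n$ is within total variation distance $o(1)$ of $\nu$.

\emph{The algorithm passes the audit.} Both $\varphi$ and $1-\varphi$ change by a factor of at most $e^\xi$ along an edge. If neither endpoint is in $B$, then $\nu(o\mid s)$ changes by a factor of at most $e^{\eps+2\xi}$. If an endpoint is in $B$, then $\varphi\le\delta:=e^{1-n^{1/3}}$ at both endpoints. So $M_n$ is $(\eps+3\xi,\delta)$-DP, and it remains so when rows are fixed.

For large $n$, each $\viol_i$ at level $\eps+\eta$ is therefore at most $\delta$. By Lemma~\ref{lem:repair}, the exposure at that level is at most $n\delta=o(1)$, for any fixed rows. Total variation distance is at most $W$, and the audit rejects a smooth law with probability at most $\beta$. So it rejects $M_n$ with probability at most $\beta+o(1)$.

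\emph{The algorithm is far from $\eps'$-DP.} Suppose that $\dist_{\eps',\gamma}(M_n)=o(n)$ along a subsequence. By Markov's inequality and the closeness to $\nu$, there are an $\eps'$-DP algorithm with output probabilities $K(o\mid s)$, a radius $\rho=o(n)$, and a coupling of $(S,O)\sim\nu$ with a uniform $S'$ and $O'\sim K(\cdot\mid S')$, such that
\begin{equation}\label{eq:couple}
\Pr[O=O'\text{ and }d(S,S')\le\rho]\ge1-\gamma-o(1).
\end{equation}
Obtain $Y$ from $S$ as follows. In each position $i$ with $Z_i=1$ and $S_i\ne v_{A,i}$, independently reset the bit to $v_{A,i}$ with probability $\lambda$. Given $A$, the pairs $(Z_i,\,Y_i\oplus v_{A,i})$ are independent copies of $(Z_1,X_1^\lambda)$.

Let $\mathcal T$ be the set of pairs $(s',(a,z))$ such that $z$ has weight $cn\pm n^{2/3}$ and $s'$ is within distance $\rho$ of $v_a\oplus z\oplus e$ for some $e$ of weight $qn\pm n^{2/3}$. Then
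\[
|\mathcal T|\le Ne^{n(h(c)+h(q))+o(n)}=2^ne^{n(f(0)+\theta)+o(n)} .
\]
Each of the following holds with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] The weights of $Z$ and $E$ are $cn\pm n^{2/3}$ and $qn\pm n^{2/3}$, and $d(S,Y)\le cp\lambda n+o(n)$. This follows from Hoeffding's inequality.
\item[(b)] $K(O\mid Y)\le e^{-nf(\lambda)+o(n)}$. Indeed, $K(O\mid Y)/\Pr[O\mid Y]$ has mean at most $1$, so it is at most $n$ with probability at least $1-1/n$. Moreover $\Pr[O\mid Y]\le\Pr[Z\mid Y,A]$, which is $e^{-nf(\lambda)+o(n)}$ by the law of large numbers.
\item[(c)] If $(S',O')\in\mathcal T$, then $K(O'\mid S')\ge2^n/(n|\mathcal T|)$. Indeed, the pairs in $\mathcal T$ that violate this have total probability at most $1/n$.
\end{enumerate}
For large $n$, these events and the event in~\eqref{eq:couple} occur together with positive probability. In that case $(S',O)\in\mathcal T$, and group privacy gives
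\[
e^{-n(f(0)+\theta)-o(n)}\le K(O\mid S')\le e^{\eps'd(S',Y)}K(O\mid Y)\le e^{n(\eps'cp\lambda-f(\lambda))+o(n)} .
\]
So $f(\lambda)-f(0)\le\eps'cp\lambda+\theta$, contradicting~\eqref{eq:gain}.
\end{proof}

\end{document}
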